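# Polynomial Mixing for Random Bayesian Networks with a Fixed Bound on Induced Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ide, Cozman and Ramos showed that their Markov chain PMMixed converges to the uniform distribution on connected directed acyclic graphs of induced width at most $k$, but gave no rate. We prove that, for every fixed $k$ and with exact induced width as the only imposed constraint, the chain on $n$ nodes mixes within $n^{5+o(1)}$ steps from any initial graph. For fixed $k\ge2$, the worst initial graph requires at least $n^{5/2-o(1)}$ steps.

## 1 INTRODUCTION

Algorithms for Bayesian networks are often tested on randomly generated examples. The cost of exact inference is governed by induced width, so a natural test distribution is the uniform one on networks whose induced width does not exceed a given value. If the examples come from a Markov chain, one must know how long to run it before averages can be trusted.

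Melançon, Dutour and Bousquet-Mélou [19] generated directed acyclic graphs (DAGs) by adding and deleting random arcs. Ide and Cozman [13] adapted the method to connected graphs with degree constraints. Ide, Cozman and Ramos [14] then introduced the chain PMMixed, which controls induced width. Their main result (Theorem 4 of [14]) states that the chain is ergodic with uniform limit. They observed fast mixing in experiments, but we know of no polynomial bound on the mixing time.

Related work follows two other lines. The first is sampling by counting. Kuipers and Moffa [17] use it for DAGs with no width constraint. Zou, Wang, Chang, Wang and Kuželka [21] recently gave an exact sampler, running in expected polynomial time, for labeled undirected graphs with a fixed treewidth bound and a fixed monadic second-order property. These results do not bound the convergence of a local chain. The second line proves rapid mixing for chains on substructures of a *given* graph of small treewidth [5, 9]. PMMixed has no such host graph, and no single tree decomposition serves all its states.

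In this paper we make the theorem of [14] quantitative. For every fixed width bound $k$, the relaxation time of PMMixed is at most $n^{4+o(1)}$ and its mixing time is at most $n^{5+o(1)}$ (Theorem 5). The exponents do not depend on $k$. For $k\ge2$, both times are at least $n^{5/2-o(1)}$ (Theorem 6). Throughout, exact induced width is the only imposed constraint. We do not treat the optional bounds on degree and number of arcs in [14], nor its variant for heuristic width.

The proof cuts a network at certain bridges, and then handles separately the resulting pieces and the tree that joins them. This follows the general methods of decomposition [15] and comparison by paths [7]. Large pieces turn out to be exponentially rare, a property known as subcriticality in graph enumeration [8]. Small pieces are handled by a Bochner identity [6, 16], recently applied to downward-closed set families in [12]. Atypical states are handled by a cutoff and drift argument in the spirit of [1].

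Section 2 fixes the definitions. Section 3 proves the upper bound, and Section 4 gives the lower bound and consequences for experiments.

## 2 BASIC CONCEPTS

Paths and connectivity ignore the direction of arcs unless stated otherwise. Two opposite arcs count as a directed cycle. The *family* of a node consists of the node and its parents. The *moral graph* of a DAG is the undirected graph obtained by making every family a clique. The *induced width*, or simply *width*, of the DAG is the treewidth of its moral graph. Treewidth at most $k$ is preserved by taking subgraphs and by gluing two graphs along a clique.

Fix $k\ge1$ and $p\in(0,1)$. A *network* is a connected DAG of width at most $k$. Each of its nodes has at most $k$ parents. Let $\Omega$ be the set of networks on $[n]=\{1,\dots,n\}$, so that $|\Omega|\le(n+1)^{kn}$. Implicit constants may depend on $k$ and $p$, and $n$ is sufficiently large.

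PMMixed uses two procedures. Each starts by drawing a uniform ordered pair $(i,j)$ of distinct nodes.

* **AorR** deletes the arc $i\to j$ if it is present and adds it otherwise.
* **AR** applies to *polytrees*, the networks with $n-1$ arcs. If $i\to j$ is absent, it deletes the last arc on the path from $i$ to $j$, and adds $i\to j$ or $j\to i$ with equal probability.

At a polytree, the chain calls AorR with probability $p$ and AR otherwise. At any other state it calls AorR, and accepts a proposed polytree with probability $p$. Proposals outside $\Omega$ are rejected, and all remaining ones are accepted. The transition matrix $\Pi$ is symmetric [14].

Let $t_{\rm mix}(\varepsilon)$ be the number of steps needed, from the worst initial state, to come within total variation distance $\varepsilon$ of the uniform distribution. Let $t_{\rm rel}$ be the inverse of the absolute spectral gap. Then [18, Chapter 12]

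$$(t_{\rm rel}-1)\log\frac1{2\varepsilon}\le t_{\rm mix}(\varepsilon)\le\Big\lceil t_{\rm rel}\log\frac{|\Omega|}{\varepsilon}\Big\rceil. \tag{1}$$

For $f:\Omega\to\mathbb R$, put $V(f)=\min_c\sum_D(f(D)-c)^2$. The second largest eigenvalue $\lambda_2$ satisfies

$$1-\lambda_2=\min_{f\text{ nonconstant}}\ \frac1{V(f)}\sum_{\{D,D'\}}\Pi(D,D')\,(f(D)-f(D'))^2. \tag{2}$$

AorR stays put when it draws the reverse of an arc, and AR stays put when it draws an arc. Hence $\Pi(D,D)\ge1/n$, and every eigenvalue is at least $-1+2/n$.

A *toggle* is a pair of members of $\Omega$ that differ by the presence of one arc. Its transition probability is at least $p/n^2$. We write

$$\mathcal E(f)=\sum_{\text{toggles }\{D,D'\}}(f(D)-f(D'))^2 .$$

We also need elimination trees. Take a network with moral graph $G$ and a distinguished node $\rho$, its *root*. The graph $G$ has a chordal supergraph with cliques of size at most $k+1$, and this supergraph has a perfect elimination ordering that ends at $\rho$. Build a rooted tree $\tau$ recursively: the last node of a connected set is its top, and the components in $G$ of the rest of the set give the subtrees.

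Let $T_v$ be the node set of the subtree at $v$, and let $S_v$ be the set of neighbors of $T_v$ in $G$ outside $T_v$. The following properties are standard.

* Every edge of $G$ joins two nodes of which one is above the other in $\tau$.
* $T_v$ is connected in $G$, and $|S_v|\le k$.
* If $c$ is directly below $v$, then $v\in S_c\subseteq S_v\cup\{v\}$. In particular, $S_c$ determines $v$.
* Making every set $S_v\cup\{v\}$ a clique gives a graph $H\supseteq G$ of treewidth at most $k$.

We fix one such tree for each rooted network. A *bunch* is a nonempty union of subtrees $T_c$, with $c\ne\rho$, that have the same set $S_c$. This set is the *boundary* of the bunch. The words parent and child always refer to arcs, never to $\tau$.

## 3 GENERATING RANDOM DAGS IN POLYNOMIAL TIME

We assume $k\ge2$ until Theorem 5. By (2), our task is to prove $V(f)\le n^{2+o(1)}\mathcal E(f)$.

**Pieces.** In a rooted network, an arc $a\to b$ is a *link* if $a$ is the only parent of $b$ and every path from the root to $b$ uses the arc. A *piece* is a rooted network without links. We write $|\gamma|$ for the number of nodes of a piece $\gamma$, and call $\gamma$ a *singleton* if $|\gamma|=1$.

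Root $D\in\Omega$ at node 1 and delete its links. The component containing node 1, rooted at that node, is the *root piece*. Every other component is rooted at the head of the link that enters it, and this root has no parent in the component. Each component is a piece, because a simple path from node 1 to one of its nodes enters at its root and does not leave again. We call this collection of pieces the *configuration* $P(D)$.

Conversely, take a configuration $P$. For each piece other than the root piece choose a *pointer*, that is, a node to serve as the parent of its root. Require that following pointers always leads to the root piece. The result is a member of $\Omega$ with configuration $P$, since the new arcs only add bridges to the moral graph.

If the root piece has $s_0$ nodes and there are $r$ other pieces, the weighted Cayley formula [20] gives the number of choices as

$$w(P)=s_0n^{r-1}=n^{n-2}\prod_{\gamma\in P}\lambda(\gamma),\qquad
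\lambda(\gamma)=\begin{cases}|\gamma|\,n^{1-|\gamma|}&\text{if }1\in\gamma,\\ n^{1-|\gamma|}&\text{otherwise.}\end{cases} \tag{3}$$

Fixing some pointers merges pieces into *blocks*. The first formula, applied to the blocks, then counts the completions.

Let $u(P)$ be the number of singletons in $P$. Fix $f:\Omega\to\mathbb R$, and let $F(P)$ be its mean over the networks with configuration $P$. Then

$$V(f)=W+\min_c\sum_Pw(P)(F(P)-c)^2,\qquad W=\sum_D\big(f(D)-F(P(D))\big)^2. \tag{4}$$

**Counting pieces.** Let $s!\,b_s$ be the number of pieces on $[s]$, and let $s!\,a_s$ be the number of those whose root has no parent.

To *attach a hub* to a set $S$, add a new node $h$ and, for each $x\in S$, a new node with parents $h$ and $x$. A *fragment* on a label set $B$ consists of:

* a list $S$ of between 1 and $k$ additional nodes, named only by their positions;
* a DAG on $B\cup S$;
* a possibly empty list $S'$ of at most $k$ distinct nodes of $B\cup S$.

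We require that attaching a hub to $S$, and another to $S'$ if it is nonempty, gives a piece rooted at the first hub. Let $j!\,\phi_j$ be the number of fragments on $[j]$.

**Lemma 1** *In a piece, let $B$ be a bunch with boundary $S$, and put $S'=\emptyset$. Alternatively, let $B=T_c\setminus T_d$, where $c$ is not the root and $d$ is strictly below $c$, and put $S=S_c$, $S'=S_d$. In both cases, the arcs whose lower end in $\tau$ lies in $B$ form a fragment.*

*Proof.* Attaching hubs creates no directed cycle. It keeps the width at most $k$, because $S$ and $S'$ are cliques of $H$ with at most $k$ nodes and $k\ge2$. In the first case, read $T_d$ as empty.

Consider a path from the root of the piece to $b\in B$. Its last node outside $B\cup T_d$ lies in $S$. Later excursions into $T_d$ begin and end in $S'$, so they can be rerouted through the second hub. This gives a walk from the first hub to $b$, and the DAG with hubs is therefore connected.

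Now let $a\to b$ be the only arc entering $b$ in this DAG. Then $b\in S\cup B$. If $b\in S$, the first hub reaches $b$ without the arc. If $b\in B$ had another parent in the piece, that parent lies in $T_d$. Then $a,b\in S'$, and the arc lies on a cycle through the second hub. In the remaining case, the piece has a path from its root to $b$ that avoids the arc, and the rerouted walk avoids it too. So there is no link. QED

**Theorem 1** *The series $\sum a_sy^s$ has radius of convergence $y_*\in(0,\infty]$. The series $\sum\phi_jy^j$ and $\sum b_sy^s$ converge for $0<y<y_*$. There is a positive $z<\min(1,y_*)$ with $\sum_s sa_sz^s=1$.*

*Proof.* There are at most $(k2^ks)^s$ graphs of treewidth at most $k$ on $[s]$ [2], each with at most $ks$ edges. Hence $y_*>0$.

A fragment with its hubs has at most $3k+2$ nodes outside $B$. In the resulting piece, the root and the second hub determine all these nodes, and determine the two lists up to order. Therefore

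$$\phi_j=O\Big(\sum_{i=1}^{3k+2}(j+i)\,a_{j+i}\Big). \tag{5}$$

The nodes of a piece other than its root form a bunch, so $b_s\le\phi_{s-1}$ for $s\ge2$. This proves the second assertion.

We claim that $y>0$ and $\sum sa_sy^s<\infty$ imply $y<y_*$. The claim shows that $\sum sa_sy^s$ tends to infinity as $y$ increases to $y_*$, so $z$ exists. Moreover $z<1$, because $a_1=1$ and $a_3>0$.

To prove the claim, note first that $\sum\phi_jy^j<\infty$ by (5). Take a large integer $L$ and a piece with $s\ge L$ nodes. We cut $\tau$ as in protrusion decompositions [4]. Repeatedly mark a lowest node whose remaining subtree has more than $L$ nodes, and set that subtree aside. Then mark the root and all lowest common ancestors of marked nodes. At most $3s/L$ nodes are marked.

Each component of the unmarked part of $\tau$ has at most $L$ nodes and at most one marked node directly below it. Components with no such node are whole subtrees. Merge those with equal boundaries into bunches for as long as sizes remain at most $L$. For each boundary, at most one bunch then has size at most $L/2$, and there are at most $2^k$ boundaries per marked node.

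Call the marked nodes, the bunches and the remaining components *parts*. There are at most $As/L$ parts, where $A$ depends only on $k$. Parts with fewer than $L/(2A)$ nodes hold at most $s/2$ nodes in total. So at least $s/(2L)$ parts have $L/(2A)$ nodes or more. If $L>2A$, none of these is a marked node.

Assign each arc to the part containing its lower end. By Lemma 1, the unmarked parts are fragments. A piece with $q$ parts is determined by:

* a plane tree on the parts, with at most $4^q$ choices;
* the labeled fragments;
* the label of each marked node $v$ and its arcs to $S_v$;
* for each part, the positions of its boundary among the at most $k+1$ nodes passed down by the part above it ($S'$ for a fragment, $S_v\cup\{v\}$ for a marked node $v$).

Put $\epsilon_L=\sum_{j\ge L/(2A)}\phi_jy^j$, which tends to 0 as $L$ grows. Once $\epsilon_L\le1$, the product rule for exponential generating functions gives

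$$a_sy^s\le\sum_{q\le As/L}C^q\,\epsilon_L^{\,s/(2L)}\le2\big(C^A\epsilon_L^{1/2}\big)^{s/L},$$

where $C\ge2$ does not depend on $L$ or $s$. For large $L$, the right side decays exponentially in $s$. Thus $y<y_*$. QED

We now fix constants $z<z_0<z_1<z_2<\min(1,y_*)$. Since $\sum_{s\ge1}sa_sz_0^s>1$, we can also fix $L_0$ such that

$$\sum_{s=2}^{L_0}sa_sz_0^s>1-z_0. \tag{6}$$

**Moving links.** A *slide* replaces a link $a\to b$ by $a'\to b$, where $a'\ne b$ is adjacent to $a$. It preserves the configuration. It can be carried out by two toggles, because adding $a'\to b$ first only creates the moral triangle $a,a',b$. Each toggle serves at most one unordered slide.

**Theorem 2** *We have $W\le4n^2\sum_{\text{slides }\{D,D'\}}(f(D)-f(D'))^2\le8n^2\mathcal E(f)$.*

*Proof.* The second inequality follows from the preceding remarks. For the first, fix a configuration and reveal its pointers $X_1,\dots,X_r$ in order.

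Given $X_1,\dots,X_{t-1}$, let $K_0$ be the block containing node 1, and let $K$ be the block whose pointer is $X_t$. For $y\notin K$, let $N_y$ be the set of completions with $X_t=y$, and let $m_y$ be the mean of $f$ on $N_y$. By the martingale decomposition of variance, $W$ is the sum, over configurations, times and revealed values, of

$$\min_c\sum_y|N_y|(m_y-c)^2\le\frac1{|K_0|}\sum_{x\in K_0}\sum_y|N_y|(m_y-m_x)^2 .$$

We couple the uniform laws on $N_y$ and $N_x$. From $D\in N_y$, obtain $D_1$ by setting $X_t=x$. If $y\in K_0$, this is a bijection onto $N_x$, and we put $D_2=D_1$.

Suppose $y\notin K_0$. In each member of $N_x$, the sequence of pointers followed from $y$ enters $K_0\cup K$ through some pointer $X_b$ with $b>t$. Changing $X_b$ within $K_0\cup K$ partitions $N_x$ into classes of size $\sigma=|K_0|+|K|$. The network $D_1$ is uniform among the members with $X_b\in K_0$. Obtain $D_2$ by moving $X_b$ to each node of $K$ with probability $1/\sigma$, and leaving it unchanged otherwise. Then $D_2$ is uniform on $N_x$.

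In both cases,

$$(m_y-m_x)^2\le2\,\mathbb E(f(D)-f(D_1))^2+2\,\mathbb E(f(D_1)-f(D_2))^2 .$$

We carry out each move by slides along a simple path and apply Cauchy–Schwarz.

The first move takes at most $n$ slides. A given slide determines $t$ and $K_0$. It is used by at most $n|K_0|$ pairs $(y,x)$, each with weight $1/|K_0|$. Its total coefficient is thus at most $n^2$.

The second move takes at most $\sigma$ slides, along a path inside the connected set $K_0\cup K$. A slide of $X_b$ and a time $t<b$ determine $K_0$, $K$ and $x=X_t\in K_0$. There are at most $n|K_0||K|$ choices of $y$ and of the old and new values of $X_b$, each with weight $1/(|K_0|\sigma)$. So time $t$ contributes at most $n|K|$. The blocks $K$ at different contributing times are disjoint, since each is absorbed into the block of node 1. The total is again at most $n^2$. QED

Given a configuration, a *string* is a sequence $e=(v_0,\dots,v_j)$ of distinct nodes, with $1\le j\le2^k+1$, in which $v_1,\dots,v_j$ are singletons other than node 1. We also write $e$ for the event that the links $v_0\to v_1\to\dots\to v_j$ are present.

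**Lemma 2** *Under the uniform law on networks with any given configuration,*
$$\sum_e\Pr(e)\,\big(\mathbb E[f\mid e]-\mathbb Ef\big)^2=O(\operatorname{Var}f).$$

*Proof.* It suffices to bound the norm of the Gram matrix of the functions $(\mathbf 1_e-\Pr(e))/\sqrt{\Pr(e)}$. This matrix is similar to the one with entries $\Pr(e'\mid e)-\Pr(e')$, and we bound the absolute row sums of the latter.

By (3), $\Pr(e)=n^{-j}(1+j/s_0)$ if $v_0$ is in the root piece, and $\Pr(e)=n^{-j}$ otherwise. The same formula shows that node-disjoint strings are independent unless both start in the root piece. In that case the entry is $O(n^{-j'}/s_0^2)$, where $j'$ is the length of $e'$. There are at most $s_0n^{j'}$ such strings of length $j'$, so these entries sum to $O(1)$.

The probabilities of the strings that share a node with $e$ also sum to $O(1)$. If such a string has $d$ links outside $e$, then $\Pr(e'\mid e)=O(n^{-d})$. It has at most $d$ nodes outside $e$, so there are $O(n^d)$ such strings. Every row sum is thus $O(1)$. QED

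**Taking pieces apart.** We shall need to reverse arcs without disconnecting the network.

**Lemma 3** *Suppose two members of $\Omega$ differ by the reversal of an arc $a\to b$. Then they are joined by at most six toggles. Every toggled arc has an end in $\{a,b\}$, and all but at most one of these arcs enter $a$ or $b$.*

*Proof.* Let $D_0$ be the DAG without the arc. If it is connected, pass through it. Otherwise it has two components, and in $D_0$ each of $a,b$ has at most $k-1$ parents. We list arcs that join the components. Each is added before its predecessor is deleted. Up to symmetry between $a$ and $b$, there are three cases in $D_0$.

1. Node $a$ has a parent $x$ and $b$ has a parent $y$. Use $a\to b,\ y\to a,\ x\to b,\ b\to a$.
2. Node $a$ has no parent and $b$ has a parent $y$. Use $a\to b,\ y\to a,\ b\to a$.
3. Neither has a parent, and $b$ has a child. Let $c$ be its first child in a topological order. If $c$ has another parent $y$, then $y$ is not a descendant of $b$, and we use the list of case 2. Otherwise use $a\to b,\ a\to c,\ b\to a$.

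Suppose two consecutive arcs of a list are present. A directed cycle would require a directed path in $D_0$ from $b$ to $y$, from $a$ to $x$, or from $c$ to $b$. None exists.

The new moral edges lie in one or two cliques of size at most $k+1$. These are the enlarged families in cases 1 and 2, and the triangle on $a$, $b$ and $y$ or $c$ in case 3. The moral graph arises by gluing in succession, along cliques, the moral graph of one component, these cliques, and the moral graph of the other component. So the width is at most $k$. QED

Put $\ell=\lceil\log^2n\rceil$. For each piece $\gamma$ with at least two nodes we fix a bunch $B$, with boundary $S$.

* If $|\gamma|\le\ell$, then $B$ consists of all nodes but the root.
* Otherwise we choose $B$ with $2^{-k}\ell\le|B|\le\ell$.

To see that the second choice is possible, take a lowest $v$ with $|T_v|>\ell$. The subtrees directly below $v$ have at most $\ell$ nodes each, and those with some common boundary hold at least $2^{-k}\ell$ nodes together. Take one of them if it is large enough. Otherwise add them one at a time until the size reaches $2^{-k}\ell$.

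List $B$ in postorder, visiting larger sibling subtrees first. A prefix $Q$ of this list is a union of subtrees. Group its maximal subtrees by boundary into bunches $B_1,\dots,B_q$, with distinct boundaries $S^1,\dots,S^q$.

Define $\gamma_Q$ as follows. Delete $Q$ from $\gamma$. For each $i$ with $|S^i|\ge2$, put back the top node of the first subtree of $B_i$, with parent set $S^i$ and no children. This node is the *marker* of $S^i$. There is one exception: if $S^i=S$ and some node outside $B$ already has parent set $S$, the least such node is the marker and nothing is put back.

For $\gamma\in P$, obtain $P_Q$ by replacing $\gamma$ with $\gamma_Q$ and making the missing nodes singletons. We call the passage from $P$ to $P^\gamma:=P_B$ the *clearing* of $\gamma$. If $|\gamma|\le\ell$, clearing turns all nodes of $\gamma$ into singletons. A pair $(P,\gamma)$ with $\gamma\in P$ and $|\gamma|\ge2$ is *eligible* if $u(P)\le z_1n$ or $|\gamma|\le L_0$.

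**Lemma 4** *Each $P_Q$ is a configuration. Moreover, fix a configuration $P'$ and a node $v$. Then*
$$\sum\frac{w(P)}{w(P')}\le\ell^{O(\log\ell)},$$
*where the sum is over the eligible pairs $(P,\gamma)$ such that $v\in B$ and $P_Q=P'$ for the prefix $Q$ that precedes $v$.*

*Proof.* The graph $\gamma_Q$ is acyclic, its moral graph lies in $H$, and its root gains no parent. A path of $\gamma$ between nodes outside $Q$ can be rerouted through markers, so $\gamma_Q$ is connected.

Let $a\to b$ be the only arc entering $b$ in $\gamma_Q$, so that $b$ is not a marker. If $b$ lost a parent in $B_i$, then $a,b\in S^i$, and the arc lies on a cycle through the marker. Otherwise some path of $\gamma$ from the root to $b$ avoids the arc, and so does its rerouting. Thus $\gamma_Q$ is a piece.

For the bound, we reconstruct $\gamma$ from $P'$ and $v$. The piece of $P'$ that contains $v$ is $\gamma_Q$. Let $T$ be the maximal subtree of $B$ that contains $v$, and let $U$ be the set of nodes of $T$ present in $\gamma_Q$. The moral graph of $\gamma_Q$ contains $G-Q$ and a clique on each $S^i$, and it is contained in $H$. Hence $U$ is connected in that graph, and its outside neighborhood is exactly $S$.

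There are at most $(\ell+k+1)^k$ connected sets that contain $v$, have at most $\ell$ nodes, and have at most $k$ outside neighbors; compare [10]. Indeed, explore such a set from $v$, deciding each time whether the least undecided neighbor belongs to it. There are at most $\ell+k$ decisions, of which at most $k$ are negative. This bounds the choices for $U$ and $S$.

Each $B_i$ hangs in $\tau$ from $v$ or from a node above $v$. Suppose it hangs from $x\in T$ with $x\ne v$. The next subtree on the way from $x$ to $v$ then has an earlier sibling, so it has at most $|T_x|/2$ nodes. Consequently $q\le2^k(\log_2\ell+2)$.

All sets $S^i$ lie in $U\cup S$, and all markers except that of $S$ lie in $U$. If the marker of $S$ was put back, then every node with parent set $S$ lies in $B$, so there are at most $\ell$ candidates for it. Altogether there are $\ell^{O(\log\ell)}$ choices for the boundaries and for the markers that were put back.

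It remains to choose the bunches $B_i$ with their arcs, which are fragments by Lemma 1. Their labels, except for markers, are singletons of $P'$. If $d$ singletons are used in all, then $w(P)/w(P')\le(\ell+1)n^{-d}$ by (3). Put $y=u(P')/n\le1$. Counting a factor $1/n$ per singleton, the choices for one bunch with $j$ nodes have total weight at most

$$j!\,\phi_j\max\Big(\frac{y^j}{j!},\frac{y^{j-1}}{(j-1)!}\Big)\le j\phi_jy^{j-1}. \tag{7}$$

For an eligible pair, either $y\le z_1+\ell/n\le z_2$ or $j\le L_0$. In both cases the sum of (7) over the possible $j$ is $O(1)$, by Theorem 1. The product over the $q$ bunches is therefore $\ell^{O(1)}$. QED

Define the energy of all clearings by

$$\mathcal C=\sum_{(P,\gamma)\text{ eligible}}w(P)\,\big(F(P)-F(P^\gamma)\big)^2 .$$

**Theorem 3** *We have $\mathcal C\le\ell^{O(\log\ell)}\,n^2\,\mathcal E(f)$.*

*Proof.* Consider one stage of a clearing, from $Q$ to $Q'=Q\cup\{v\}$. Let $c_1,\dots,c_m$ be the markers directly below $v$ in $\tau$, so $m\le2^k$. In $\gamma_Q$, the node $v$ is adjacent only to these and to nodes of $S_v$. Each $c_i$ has $v$ as a parent, and its other parents lie in $S_v$.

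Starting from any network $D$ with configuration $P_Q$, perform three phases.

1. Go through $S_v$ in a topological order of $\gamma_Q$. Make each node a parent of $v$, by adding or reversing an arc if necessary.
2. For $i=1,\dots,m$, delete all arcs entering $c_i$ except $v\to c_i$. Slide that link along $v,c_1,\dots,c_{i-1}$ to the last of these nodes.
3. If $v$ is a marker in $\gamma_{Q'}$, put $v_0=v$. If $|S_v|=1$, let $v_0$ be the node of $S_v$. Otherwise let $v_0$ be the marker of $S_v$ in $\gamma_{Q'}$, delete all arcs entering $v$ but one, and slide the remaining arc to $v_0$.

In phase 1, the modified piece stays acyclic. To get a topological order, delay $v$ until after the nodes processed so far and put the $c_i$ last. Its families remain cliques of $H$ and its root gains no parent, so the whole network stays in $\Omega$. Lemma 3 implements the reversals. The arcs deleted before the slides lie on cycles, through $v$ in phase 2 and through $v_0$ in phase 3. So the route consists of $O(1)$ toggles.

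Its endpoint $D'$ has configuration $P_{Q'}$. The new singletons form a string $e$ starting at $v_0$, and $e$ does not depend on $D$. The old pointers are unchanged. Thus $D\mapsto D'$ is a bijection onto the networks with configuration $P_{Q'}$ that contain $e$. It follows that

$$w(P_Q)\big(F(P_Q)-F(P_{Q'})\big)^2\le2\sum_D(f(D)-f(D'))^2+2\,w(P_{Q'})\Pr(e)\big(\mathbb E[f\mid e]-F(P_{Q'})\big)^2. \tag{8}$$

Here probabilities refer to $P_{Q'}$. The last term is absent if there are no new singletons.

A clearing has at most $\ell$ stages. So $\mathcal C$ is at most $\ell$ times the sum of (8) over eligible pairs and stages, with weights $w(P)/w(P_Q)$. We bound the two resulting sums.

For the first, fix a toggle and consider its network with more arcs. For any route through the toggle, we can list $v$ and the ends of all arcs in which this network differs from $D$. To do so, start from the ends of the toggled arc and at most two further nodes, and move $O(1)$ times to a parent. The further nodes are:

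* in phase 1, the other end of the arc being reversed and the head of the exceptional arc of Lemma 3;
* in phase 2, the node $c_{i-1}$;
* in phase 3, the nodes $c_m$ and $v_0$.

Nodes in this list that do not exist are not needed. Every node has at most $k$ parents, so only $O(n^2)$ pairs $(D,v)$ can use the toggle. By Lemma 4, each pair carries total weight at most $\ell^{O(\log\ell)}$. By Cauchy–Schwarz along the routes, the first sum is at most $\ell^{O(\log\ell)}n^2\mathcal E(f)$.

For the second sum, the pair $(P_{Q'},e)$ leaves $O(1)$ possibilities for $(P_Q,v)$. Indeed, $v$ lies on $e$, the set $S_v$ is $\{v_0\}$ or the parent set of $v_0$ in its piece, and all changes lie within $e\cup S_v$. Lemmas 4 and 2 bound this sum by $\ell^{O(\log\ell)}W$. Theorem 2 completes the proof. QED

**Mixing configurations.** Let $\mathcal S$ be the set of configurations whose pieces have at most $\ell$ nodes. In the next two proofs, sums over pieces exclude singletons. Say that $\gamma$ is *addable* to $P$ if $2\le|\gamma|\le\ell$, its nodes are singletons of $P$, and replacing them by $\gamma$ gives a configuration. We denote that configuration by $P+\gamma$.

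**Lemma 5** *Suppose $g:\mathcal S\to\mathbb R$ vanishes when $u(P)>z_1n$, and $\sum_{\mathcal S}wg=0$. Then*
$$\sum_{\mathcal S}wg^2\le2\sum_{P\in\mathcal S,\ u(P)\le z_1n}w(P)\sum_{\gamma\in P}\big(g(P)-g(P^\gamma)\big)^2 .$$

*Proof.* Choose a smooth function $\beta$ on $[0,1]$ with $\beta=0$ on $[0,z_1]$, with $0\le x\beta'(x)\le1$ everywhere, and with $x\beta'(x)=1$ on $[z_2,1]$. Then $xe^{-\beta(x)}\le z_2$. On $\mathcal S$, put

$$\tilde w(P)=w(P)\exp\sum_{i=1}^{u(P)}\beta(i/n).$$

This agrees with $w$ when $u(P)\le z_1n$.

Consider the continuous-time chain on $\mathcal S$ that clears each piece at rate 1 and adds each addable piece $\gamma$ at rate

$$r_\gamma(P)=\frac{\tilde w(P+\gamma)}{\tilde w(P)}=\lambda(\gamma)\prod_{i=0}^{|\gamma|-1}e^{-\beta((u-i)/n)},\qquad u=u(P).$$

Put $r_\gamma(P)=0$ if $\gamma$ is not addable. The chain is irreducible and reversible for $\tilde w$. Let $\mathcal L$ be its generator, and put

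$$\nabla_\gamma g=g(P+\gamma)-g(P),\qquad \mathcal D(g)=\sum_P\tilde w\sum_\gamma r_\gamma(\nabla_\gamma g)^2.$$

For the function in the statement, $\mathcal D(g)$ is the double sum displayed there. It is therefore enough to show that the spectral gap is at least $1/2$. Applied to eigenfunctions, the following inequality does this:

$$\sum\tilde w(\mathcal Lg)^2\ge(1-o(1))\,\mathcal D(g)\quad\text{for all }g:\mathcal S\to\mathbb R.$$

For addable $\gamma,\gamma'$, define the symmetric kernel $M(\gamma,\gamma')=1-r_\gamma(P+\gamma')/r_\gamma(P)$. The Bochner inequality [6, 16] reads

$$\sum\tilde w(\mathcal Lg)^2\ge\mathcal D(g)+\sum_P\tilde w\sum_{\gamma,\gamma'}r_\gamma r_{\gamma'}M(\gamma,\gamma')\,\nabla_\gamma g\,\nabla_{\gamma'}g. \tag{9}$$

To verify it, expand the left side. The squares of single clearing terms give $\mathcal D(g)$. After the last sum is subtracted, the remaining terms group by quadruples $P$, $P+\gamma$, $P+\gamma'$, $P+\gamma+\gamma'$. Each quadruple contributes

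$$2\tilde w(P+\gamma+\gamma')\big(g(P+\gamma+\gamma')-g(P+\gamma)-g(P+\gamma')+g(P)\big)^2\ge0.$$

Fix $P$, and put $\kappa=\beta'(u/n)/n$. Then $0\le\kappa u\le1$ and $\kappa=O(1/n)$. If $\gamma$ and $\gamma'$ share a node, then $M=1$. Otherwise Taylor's formula gives $M=-\kappa|\gamma||\gamma'|+O(\ell^4/n^2)$. Write

$$M(\gamma,\gamma')=|\gamma\cap\gamma'|-\kappa|\gamma||\gamma'|+R(\gamma,\gamma').$$

The first two terms form a positive semidefinite kernel. Indeed, for coefficients $x_\gamma$, put $y_v=\sum_{\gamma\ni v}x_\gamma$ for each of the $u$ singletons $v$. The quadratic form equals $\sum y_v^2-\kappa(\sum y_v)^2$, which is nonnegative.

The remainder $R$ is $O(\ell^4/n^2)$, $O(\ell^2/n)$ or $O(\ell)$, according as the pieces share no node, one node, or more. For $i=0,1,2$, the total rate of pieces containing $i$ specified singletons is at most

$$n^{1-i}\sum_{s\ge2}s^{i+1}b_sz_2^{s-i}=O(n^{1-i}).$$

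This follows by choosing the other $s-i$ nodes and using $\lambda(\gamma)\le sn^{1-s}$, the bound $xe^{-\beta(x)}\le z_2$, and Theorem 1. Hence $\sum_{\gamma'}r_{\gamma'}|R(\gamma,\gamma')|=O(\ell^4/n)$ for every $\gamma$. The last sum in (9) is therefore at least $-O(\ell^4/n)\mathcal D(g)$. QED

**Theorem 4** *We have $\min_c\sum_Pw(P)(F(P)-c)^2=O(\mathcal C)$.*

*Proof.* Let $\chi(P)$ equal 1 for $u(P)\le z_0n$ and 0 for $u(P)\ge z_1n$, and interpolate linearly in between. Subtract a constant from $f$ so that $\sum_{\mathcal S}w\chi F=0$. This does not change $\mathcal C$. We split $Z=\sum_PwF^2$ into three sums $Z_1,Z_2,Z_3$.

*Configurations in $\mathcal S$ with $u\le z_0n$.* Apply Lemma 5 to $g=\chi F$. We have

$$|g(P)-g(P^\gamma)|\le|F(P)-F(P^\gamma)|+O(|\gamma|/n)\,|F(P)|$$

and $\sum_{\gamma\in P}|\gamma|^2\le\ell n$. Hence $Z_1\le4\mathcal C+O(\ell/n)Z$.

*Configurations outside $\mathcal S$ with $u\le z_0n$.* In each such $P$, choose one piece $\gamma$ with more than $\ell$ nodes. Then

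$$Z_2\le2\mathcal C+2\sum_Pw(P)F(P^\gamma)^2.$$

Given $P'=P^\gamma$, the boundary of the cleared bunch is a single node or the parent set of a marker. This leaves $O(n)$ choices, including the marker and whether it was put back. By (7), the configurations $P$ that lead to $P'$ have total weight at most

$$w(P')\cdot O(n\ell)\sum_{j\ge2^{-k}\ell}j\phi_jz_2^{j-1}=o(w(P')),$$

since the last sum is exponentially small in $\ell$. Hence $Z_2\le2\mathcal C+o(1)Z$.

*Configurations with $u>z_0n$.* By (6), there is a constant $\alpha>1-z_0$ such that every such $P$ satisfies

$$\sum_{\gamma\text{ addable},\ |\gamma|\le L_0}|\gamma|\lambda(\gamma)\ge\sum_{s=2}^{L_0}s\binom{u-1}{s}s!\,a_sn^{1-s}\ge\alpha n.$$

Since $w(P)\lambda(\gamma)=w(P+\gamma)$, for any fixed $\eta>0$ we get

$$\alpha nZ_3\le\sum_{P,\gamma}|\gamma|\,w(P+\gamma)F(P)^2\le(1+\eta)\sum_{P,\gamma}|\gamma|\,w(P+\gamma)F(P+\gamma)^2+(1+\eta^{-1})L_0\,\mathcal C .$$

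Each configuration $P+\gamma$ here has at most $(1-z_0)n+L_0$ nodes that are not singletons. So the last sum is at most $((1-z_0)n+L_0)Z$. For small $\eta$, this gives $Z_3\le\theta Z+O(\mathcal C)$ with a constant $\theta<1$.

Adding the three bounds yields $Z\le(\theta+o(1))Z+O(\mathcal C)$. QED

We can now prove the main result.

**Theorem 5** *Fix $k\ge1$ and $p\in(0,1)$. Run PMMixed on connected DAGs with $n$ nodes, imposing only that the induced width is at most $k$. There is $C=C(k,p)$ such that, for all sufficiently large $n$ and all $\varepsilon\in(0,1)$,*

$$t_{\rm rel}\le n^4e^{C(\log\log n)^2},\qquad t_{\rm mix}(\varepsilon)\le n^4e^{C(\log\log n)^2}\Big(n+\log\frac1\varepsilon\Big).$$

*Proof.* For $k\ge2$, equation (4) and Theorems 2–4 give $V(f)\le\ell^{O(\log\ell)}n^2\mathcal E(f)$. By (2), $(1-\lambda_2)^{-1}\le n^4e^{O((\log\log n)^2)}$.

For $k=1$, the networks are the trees directed away from a source. Those with source $\rho$ are the completions of the configuration of $n$ singletons, with $\rho$ in the role of node 1. The proofs of Lemma 2 and of the first inequality of Theorem 2 apply to them unchanged. Let $F_\rho$ be the mean of $f$ over these trees, and let $W$ be the total sum of squared deviations from these means. Then

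$$V(f)=W+\frac{|\Omega|}{n^2}\sum_{\rho<v}(F_\rho-F_v)^2.$$

Reversing $\rho\to v$ is a bijection from the trees with source $\rho$ containing this arc to the trees with source $v$ containing $v\to\rho$. By (3), each set has $2|\Omega|/n^2$ members. Compare $F_\rho$ and $F_v$ through the means on these two sets. By Lemma 2, the last term above is $O(W)$ plus a constant times the sum of $(f(D)-f(D'))^2$ over all these reversals. Slides and these reversals are AR moves, each with probability at least $(1-p)/(2n^2)$. Hence $(1-\lambda_2)^{-1}=O(n^4)$.

In both cases all eigenvalues are at least $-1+2/n$, so the bound on $t_{\rm rel}$ follows. Finally apply (1) with $\log|\Omega|=O(n\log n)$, and increase $C$. QED

## 4 A LOWER BOUND AND APPLICATIONS

The chain needs about $n^2\log n$ steps to draw every pair of nodes. Convergence takes polynomially longer, because distances in the tree of pieces change slowly.

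**Theorem 6** *In the setting of Theorem 5 with $k\ge2$, there is $c=c(k,p)>0$ such that $t_{\rm rel}$ and $t_{\rm mix}(1/4)$ are at least $cn^{5/2}/\log^{12}n$ for all sufficiently large $n$.*

*Proof.* Take a uniform network. Let $s_0$ be the size of its root piece, and let $N_s$ be the number of other pieces of size $s$. By (3), their joint law is proportional to $s_0b_{s_0}\prod_s(na_s)^{N_s}/N_s!$.

Equivalently, take independent variables, with $N_s$ Poisson of mean $na_sz^s$ and $\Pr(s_0=s)$ proportional to $sb_sz^s$, and condition on $s_0+\sum sN_s=n$. Before conditioning, $\sum sN_s$ is a sum of $n$ independent, identically distributed integer variables. They have mean 1 and finite variance, and take both values 0 and 1 with positive probability. By the local limit theorem [11], the sum equals $n-1$ with probability of order $n^{-1/2}$. So conditioning multiplies probabilities by at most $O(\sqrt n)$.

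By Theorem 1, some piece has more than $\ell$ nodes with probability at most $n^{-\omega(1)}$. The same bound holds for the probability of a polytree, because before conditioning the number of triangular pieces other than the root piece is Poisson with mean of order $n$.

Let $h(D)$ be the number of links that separate node 2 from node 1. By symmetry of the labels, with probability $1-o(1)$ the configuration lies in $\mathcal S$ and node 2 is outside the root piece. Condition on such a configuration.

By (3), the probability that the pointers from node 2 pass through given pieces of sizes $s_1,\dots,s_t$, starting with its own, and then reach the root piece is

$$\frac{s_0+s_1+\dots+s_t}{n}\prod_{i=2}^t\frac{s_i}{n}.$$

Summing over sequences of distinct pieces gives

$$\Pr(h=t)\le\frac{(t+1)\ell}{n}\prod_{i=1}^{t-1}\Big(1-\frac in\Big)\le\frac{(t+1)\ell}{n}\,e^{-t(t-1)/(2n)} .$$

Every value thus has conditional probability $O(\ell/\sqrt n)$. It follows that the unconditional variance of $h$ is at least a constant times $n/\ell^2$. The same estimate gives $\mathbb Eh=O(\ell\sqrt n)$.

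Count each toggle as a deletion. The deleted arc lies inside a piece $\gamma$. All old links survive, and new links appear only inside $\gamma$. So $h$ changes by at most $|\gamma|$, and it changes only if $\gamma$ is one of the $h+1$ pieces between nodes 1 and 2. Each such piece has at most $k|\gamma|$ arcs.

AR moves and configurations outside $\mathcal S$ contribute negligibly. Therefore

$$\frac1{|\Omega|}\sum_{\{D,D'\}}\Pi(D,D')(h(D)-h(D'))^2=O\big(n^{-2}\ell^3\,\mathbb E[h+1]\big)+n^{-\omega(1)}=O(\ell^4n^{-3/2}).$$

By (2), $1-\lambda_2=O(\ell^6n^{-5/2})$. Inequality (1) gives the bound on the mixing time. QED

Theorem 5 also bounds the cost of an experiment. For fixed $k$, treewidth at most $k$ can be tested in linear time [3], so one step of PMMixed costs $O(n)$ operations. A structure within total variation distance $\varepsilon$ of uniform is thus generated in $n^{5+o(1)}(n+\log(1/\varepsilon))$ operations, with no need for a width heuristic.

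Suppose probability tables are then drawn by any rule that depends only on the structure. Every performance measure with values in $[0,1]$ has bias at most $\varepsilon$, relative to the same experiment with exactly uniform structures.

## 5 CONCLUSION

For every fixed bound on exact induced width, and with no further constraints, PMMixed mixes in polynomial time with an exponent that does not depend on the bound. For $k\ge2$, its relaxation time lies between $n^{5/2-o(1)}$ and $n^{4+o(1)}$.

Three questions remain. The first is the true exponent. The second is the dependence on $k$: our constants come from Theorem 1 and are not explicit, so the bounds do not yet give a numerical stopping rule. The third is whether polynomial mixing persists under bounds on degree or on the number of arcs, or with heuristic width. The routes used here may violate those constraints.
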